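# LIMITS OF FEASIBILITY FOR LATTICE-SUBSPACES OF SMALL CODIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Valle, Kreinovich and Wojciechowski showed that one can decide in polynomial time whether a positively generated subspace $W\subseteq\mathbb R^m$ is a lattice. We determine how far this extends to deciding whether $W$ contains a lattice-subspace of codimension at most $k$. Inputs are rational, of length $N$, and $n=\dim W$. The problem is NP-complete already for $k=1$, and it is NP-hard even to distinguish least codimension at most $1$ from least codimension $\Omega(n)$. Under the Exponential Time Hypothesis (ETH), exhaustive search is optimal for $k=1$ up to a constant factor in the exponent. In contrast, if the lattice-subspace must contain a given strictly positive vector, such as the riskless bond, then the problem is solvable in time $N^{O(k+1)}$. Under ETH, this exponent is also optimal up to a constant factor.

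*Mathematics Subject Classification.* Primary 06F20; Secondary 68Q17, 52B55.

*Key words and phrases.* Lattice-subspace, order unit, simple vertex, lower bound.

## 1. Introduction

In the model of Aliprantis, Brown and Werner [2], the cheapest insurance of every portfolio can be chosen independently of prices exactly when the space of marketed payoffs is lattice-ordered. When a market fails this condition, it is natural to ask how many dimensions must be given up to restore it. One may also require that the riskless bond $\mathbf 1=(1,\dots,1)$ remain available.

We order $\mathbb R^m$ coordinate-wise and write $x(i)$ for the $i$th component of $x$. A vector is *positive* if $x\ge0$, and *strictly positive* if $x(i)>0$ for all $i$. A subspace is a *lattice-subspace* if it is a lattice in the inherited order.

Our input is a set $X$ of $n$ linearly independent positive rational vectors. We write $W$ for its span, $W^+$ for the positive cone of $W$, and $N$ for the length of the whole input. The *defect* $\operatorname{def}(W)$ is the least codimension in $W$ of a lattice-subspace $L\subseteq W$. For a strictly positive $u\in W$, we define $\operatorname{def}_u(W)$ in the same way, with the additional requirement $u\in L$.

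Abramovich, Aliprantis and Polyrakis [1] characterized the spaces of defect zero and recognized them by searching through $\binom mn$ sets of indices. Del Valle, Kreinovich and Wojciechowski [9] replaced this search by a polynomial-time algorithm. *Enlarging* $W$ to a minimal lattice-subspace was treated by Polyrakis [18] and by Katsikis and Polyrakis [12], and it reduces to linear programming. We know of no earlier complexity bounds for *shrinking* $W$. We prove the following.

- For a given strictly positive rational $u\in W$, the inequality $\operatorname{def}_u(W)\le k$ can be decided in time $N^{O(k+1)}$ (Theorem 2.4).
- With $k$ part of the input, this problem is NP-complete. Under ETH it cannot be solved in time $f(k)N^{o(k)}$ (Theorem 2.5).
- For some constant $c>0$, it is NP-hard to distinguish $\operatorname{def}(W)\le1$ from $\operatorname{def}(W)\ge cn$ (Theorem 3.2).
- Under ETH, the inequality $\operatorname{def}(W)\le1$ cannot be decided in time $f(n)N^{o(n)}$, whereas exhaustive search takes time $N^{O(n)}$ (Theorem 3.4).

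Thus, unless $\mathrm P=\mathrm{NP}$, the feasibility result of [9] extends to no positive codimension without a prescribed vector. With the bond prescribed, it extends to every fixed codimension.

In these bounds $f$ is an arbitrary computable function. ETH asserts that, for some $\varepsilon>0$, 3-SAT in $v$ variables cannot be solved in time $O(2^{\varepsilon v})$. For ETH, its strong form SETH and the class W[2], see [8]. For the standard facts on rational linear programming, see [19].

## 2. Lattice Order with a Prescribed Unit

We regard the rows $y_1,\dots,y_m$ of the matrix with columns $X$ as the functionals $y_i(x)=x(i)$ on $W$. Theorem 2.6 of [1] states that a subspace with a basis of positive vectors is a lattice-subspace if and only if it has a *fundamental set* of indices. This is a set $J$ such that the $y_j$, $j\in J$, are linearly independent and every $y_i$ is a nonnegative combination of them. We need a form of this criterion for the subspaces of $W$.

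**Definition 2.1.** A set $J\subseteq\{1,\dots,m\}$ is *nodal* for $W$ if there are vectors $b_j$, $j\in J$, such that

$$b_j\in W^+,\qquad b_j(i)=\delta_{ij}\quad(i,j\in J).\tag{2.1}$$

It is *unital* if these vectors can be chosen with $\sum_{j\in J}b_j=\mathbf 1$.

**Lemma 2.2.** *The lattice-subspaces contained in $W$ are exactly the spans of the systems (2.1). Every $x$ in such a span satisfies $x=\sum_{j\in J}x(j)b_j$.*

*Proof.* The formula follows by evaluating a combination of the $b_j$ on $J$. It shows that restriction to $J$ is an order isomorphism of the span onto $\mathbb R^J$.

Conversely, a lattice-subspace $L$ is directed, so it has a basis of positive vectors and hence a fundamental set $J$. The restrictions of the $y_j$, $j\in J$, form a basis of $L^*$. The dual basis satisfies (2.1). □

A subset of a nodal set is nodal. A nonempty subset of a unital set is unital, since the discarded vectors can be added to one of the remaining vectors. Hence, for $0\le k<n$:

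- $\operatorname{def}(W)\le k$ if and only if there is a nodal set of size $n-k$;
- when $\mathbf 1\in W$, $\operatorname{def}_{\mathbf 1}(W)\le k$ if and only if there is a unital set of size $n-k$.

Either property of a given set can be checked by linear programming, so both decision problems are in NP.

Dividing the $i$th coordinate by $u(i)$ reduces any strictly positive $u$ to $\mathbf 1$. In describing the algorithm we therefore assume that $u=\mathbf 1\in W$ and $0\le k<n$.

Unital sets are known elsewhere as perfectly distinguishable states [14] and as jointly antipodal points [16]. Those papers study extremal questions about them. The case $k=0$ is an instance of separable nonnegative matrix factorization, for which Arora et al. [3] and Bittorf et al. [5] give algorithms that tolerate perturbations of small norm. In our problem the $k$ surplus dimensions are a perturbation of small rank and unrestricted size. Moreover, the indices must be identified exactly, although distinct rows may be arbitrarily close.

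Fix an integer $p=N^{O(1)}$ such that, for every unital $J$, the system (2.1) with $\sum b_j=\mathbf 1$ has a solution whose components are fractions with denominators at most $2^p$. Such a bound holds for solvable rational linear systems [19, Chapter 10]. Put

$$\Lambda=\{2^t(y_h-y_j):\ 1\le h,j\le m,\ t=0,\dots,p\}.$$

Note that $0\in\Lambda$. For $\lambda=(\lambda_1,\dots,\lambda_k)\in\Lambda^k$, consider the linear program

$$\begin{aligned}
&\text{maximize } \sum_{i=1}^m g_i(i)\quad\text{over } g_1,\dots,g_m\in W^+\\
&\text{subject to } \sum_{i=1}^m g_i=\mathbf 1,\qquad \sum_{i=1}^m|\lambda_l(g_i)|\le4\quad(l=1,\dots,k).
\end{aligned}\tag{2.2}$$

It is bounded, and $(\mathbf 1,0,\dots,0)$ is feasible. Without the last $k$ constraints, its value is the information storability of Matsumoto and Kimura [15]. A different program involving a trace is used in [5]. The added constraints are what will allow exact recovery.

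An optimal solution of (2.2) with at most $n+k$ nonzero vectors can be found in polynomial time. Indeed, take an optimal solution, replace each nonzero $g_i$ by $s_ig_i$, and optimize over the scalars $s_i\ge0$. This is a bounded program with $n$ equations and $k$ further inequalities, so an optimal vertex has at most $n+k$ nonzero entries. We can thus define the following polynomial-time routine.

```
input X; λ
(g_1,...,g_m) := an optimal solution of (2.2)
                 with at most n+k nonzero vectors
for each i with g_i ≠ 0
    π(i) := an index of a largest component of g_i
PEAKS(X,λ) := { π(i) : g_i ≠ 0 }
```

Let **UNITAL**$(X,J)$ check by linear programming whether $J$ is unital, and let $\triangle$ denote symmetric difference. The main algorithm, **DEFECT**$(X,k)$, is as follows.

```
input X; k
for each λ in Λ^k
    U := PEAKS(X,λ)
    for each J with |J| = n-k and |J △ U| ≤ 58k
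        if UNITAL(X,J) return yes
return no
```

Its correctness rests on the next lemma. The maximal-determinant choice in the proof is the classical construction of an Auerbach basis, or barycentric spanner [4].

**Lemma 2.3.** *Suppose that $W$ has a unital set of size $r=n-k$. Then there are $\lambda\in\Lambda^k$ and a unital set $J'$ of size $r$ such that $|J'\,\triangle\,\mathbf{PEAKS}(X,\lambda)|\le58k$.*

*Proof.* Fix a unital set $J$ of size $r$, with vectors $b_j$ whose denominators are at most $2^p$. Give $W$ the maximum norm and put

$$Ex=\sum_{j\in J}x(j)b_j,\qquad F=\mathrm{Id}-E.$$

The operator $E$ is a projection of rank $r$, and each component of $Ex$ is a convex combination of components of $x$. Thus $F$ has rank $k$ and norm at most $2$.

*Step 1: the choice of $\lambda$.* For $1\le h\le m$ and $j\in J$, let

$$\varepsilon_{hj}=1-b_j(h)=\sum_{j'\in J\setminus\{j\}}b_{j'}(h).$$

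If $\varepsilon_{hj}>0$, then $2^{-p}\le\varepsilon_{hj}\le1$, so there is $t=t(h,j)\in\{0,\dots,p\}$ with $1\le2^t\varepsilon_{hj}<2$. For these pairs put $\mu_{hj}=2^t(y_h-y_j)\in\Lambda$. Then

$$\mu_{hj}(Ex)=2^t\Big(\sum_{j'\in J\setminus\{j\}}b_{j'}(h)\,x(j')-\varepsilon_{hj}\,x(j)\Big),\tag{2.3}$$

and

$$\sum_{j'\in J}|\mu_{hj}(b_{j'})|=2^{t+1}\varepsilon_{hj}\le4.\tag{2.4}$$

The functionals $\mu_{hj}\circ F$ span a space of some dimension $s\le k$. Choose $\lambda_1,\dots,\lambda_s$ among the $\mu_{hj}$ so that the determinant of $\lambda_1\circ F,\dots,\lambda_s\circ F$, in a fixed basis of that space, has the largest absolute value. Set $\lambda_l=0$ for $s<l\le k$. By Cramer's rule, each $\mu_{hj}\circ F$ is a combination of the $\lambda_l\circ F$ with coefficients in $[-1,1]$. Therefore

$$|\mu_{hj}(Fx)|\le\sum_{l=1}^k|\lambda_l(Fx)|\qquad(x\in W).\tag{2.5}$$

Let $(g_i)$ be the solution used by **PEAKS** for this $\lambda$, and let $I=\{i:g_i\ne0\}$. Then $|I|\le n+k=r+2k$. By (2.4), the vectors $b_j$, supplemented by zero vectors, are feasible for (2.2) and have value $r$. Hence $\sum_i g_i(i)\ge r$.

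*Step 2: three estimates.* For $i\in I$, choose $j(i)\in J$ at which the restriction of $g_i$ to $J$ is largest. Put

$$\alpha_i=g_i(j(i)),\qquad \beta_i=\sum_{j\in J\setminus\{j(i)\}}g_i(j),\qquad \gamma_i=\sum_{l=1}^k|\lambda_l(Fg_i)|.$$

The operator $Tx=\sum_i x(i)g_i$ on $W$ has norm at most $1$ and trace $\sum_i g_i(i)\ge r$. The operator $FT$ has at most $k$ nonzero eigenvalues, each of modulus at most $2$. Consequently

$$r-2k\le\operatorname{tr}(ET)=\sum_{i\in I}\sum_{j\in J}g_i(j)\,b_j(i)\le\sum_{i\in I}\alpha_i.\tag{2.6}$$

Since $\sum_i g_i=\mathbf 1$, we have $\alpha_i\le1$ and $\sum_{i\in I}(\alpha_i+\beta_i)=r$. Together with (2.6) and $|I|\le r+2k$, this gives

$$\sum_{i\in I}(1-\alpha_i)\le4k,\qquad\sum_{i\in I}\beta_i\le2k.$$

For each $l$, (2.2) and (2.4) give

$$\sum_i|\lambda_l(Fg_i)|\le\sum_i|\lambda_l(g_i)|+\sum_{j\in J}|\lambda_l(b_j)|\sum_i g_i(j)\le8.$$

Thus $\sum_{i\in I}\gamma_i\le8k$.

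Call $i\in I$ *good* if $(1-\alpha_i)+\beta_i+\gamma_i<\frac12$. These nonnegative quantities have sum at most $14k$, so at most $28k$ indices in $I$ are not good. By (2.6), $|I|\ge r-2k$, so at least $r-30k$ indices are good.

*Step 3: exact recovery.* Let $i$ be good and $j=j(i)$. If $\varepsilon_{hj}>0$, then (2.3) and (2.5) yield

$$\mu_{hj}(g_i)\le2^t\varepsilon_{hj}(\beta_i-\alpha_i)+\gamma_i\le\beta_i-\alpha_i+\gamma_i<0.$$

Here we used $\beta_i<\alpha_i$ and $2^t\varepsilon_{hj}\ge1$. Thus $g_i(h)<g_i(j)$, and so $h\ne\pi(i)$. It follows that $b_{j(i)}(\pi(i))=1$ and that all the other vectors $b_{j'}$ vanish at $\pi(i)$.

Distinct good indices $i$ have distinct $j(i)$, because $\alpha_i>\frac12$ and $\sum_i g_i=\mathbf 1$. In $J$, replace $j(i)$ by $\pi(i)$ for every good $i$. On the resulting indices, the vectors $b_j$ still form an identity matrix. These indices are therefore distinct and form a unital set $J'$ of size $r$. With $U=\mathbf{PEAKS}(X,\lambda)$, we have $|U\setminus J'|\le28k$ and $|J'\setminus U|\le30k$. □

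**Theorem 2.4.** *Given $X$, a strictly positive rational $u\in W$ and an integer $0\le k<n$, one can decide whether $\operatorname{def}_u(W)\le k$ in time $N^{O(k+1)}$. If it is, a lattice-subspace of codimension $k$ in $W$ containing $u$ can be found in the same time.*

*Proof.* Rescale so that $u=\mathbf 1$ and run **DEFECT**. If it answers `yes`, the last call of **UNITAL** supplies a basis of the required subspace. If $\operatorname{def}_{\mathbf 1}(W)\le k$, it answers `yes` by Lemma 2.3.

There are at most $(m^2(p+1))^k$ tuples $\lambda$, and at most $(m+1)^{58k}$ sets $J$ for each of them. Every call of a routine takes time $N^{O(1)}$. □

To show that the exponent must grow linearly with $k$, we use the problem of deciding whether a graph with $q$ vertices has a dominating set of size at most $k$. It is NP-complete and W[2]-hard [8]. Under ETH it cannot be solved in time $f(k)q^{o(k)}$ [7, 8]. Under SETH it cannot be solved in time $O(q^{k-\varepsilon})$ for any fixed $k\ge3$ and $\varepsilon>0$ [17].

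**Theorem 2.5.** *Given $X$ with $\mathbf 1\in W$ and an integer $k$, deciding whether $\operatorname{def}_{\mathbf 1}(W)\le k$ is NP-complete, and it is W[2]-hard with parameter $k$. Under ETH it cannot be done in time $f(k)N^{o(k)}$. Under SETH it cannot be done in time $O(m^{k-\varepsilon})$ for any fixed $k\ge3$ and $\varepsilon>0$, even if all entries have $O(\log m)$ bits.*

*Proof.* Take a graph with vertex set $V$, where $|V|=q\ge k$. Let $A$ consist of $k+3$ copies of each vertex. For $v\in V$, let $H_v\subseteq A$ consist of all copies of $v$ and of its neighbors. The graph has a dominating set of size at most $k$ if and only if some subset of $A$ of size at most $k$ meets every $H_v$.

Let $B$ be a further set of $k+1$ indices. Define $W$ as the space of vectors indexed by the disjoint union $A\cup B\cup V$ that satisfy

$$x(v)=\sum_{a\in H_v}x(a)-\frac1{k+1}\sum_{c\in B}x(c)\qquad(v\in V).$$

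The coordinates in $A\cup B$ are free, so $n=(k+3)q+k+1$ and $m=n+q$. Let $u\in W$ have all free coordinates equal to $1$. Then $u(v)=|H_v|-1\ge k+2$ for $v\in V$.

($\Rightarrow$) Suppose that $S\subseteq A$ has at most $k$ elements and meets every $H_v$. We may assume $|S|=k$. For $a\in A\setminus S$, let $b_a\in W$ have free coordinates $e_a$. For $c\in B$, let $b_c\in W$ have free coordinates $e_c+\frac1{k+1}\sum_{a\in S}e_a$. These vectors are positive, since $b_c(v)=(|S\cap H_v|-1)/(k+1)$. They satisfy (2.1) for $J=(A\setminus S)\cup B$, and their sum is $u$. Hence $\operatorname{def}_u(W)\le k$.

($\Leftarrow$) Suppose that $\operatorname{def}_u(W)\le k$. Lemma 2.2 gives a system (2.1) with $|J|\ge n-k$ and $u=\sum_{j\in J}u(j)b_j$. Let $\sigma(x)$ be the sum of the free coordinates of $x$. For $x\in W^+$, no component of $x$ exceeds $\sigma(x)$. Therefore $\sigma(b_j)\ge1$, and

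$$n=\sigma(u)\ge\sum_{j\in J}u(j).$$

If $J$ met $V$, the right side would be at least $(n-k-1)+(k+2)>n$. So $J\subseteq A\cup B$, and $J$ omits at most $k$ elements of $A\cup B$. In particular, $J$ contains some $c\in B$. For every $v\in V$,

$$0\le b_c(v)\le\sum_{a\in H_v\setminus J}b_c(a)-\frac1{k+1}.$$

Thus $A\setminus J$ has at most $k$ elements and meets every $H_v$.

It remains to put the instance in the required form. For a free index $a$, let $x_a\in W$ have free coordinates $e_a$. The vector $u$ and the vectors $u+x_a$, for all free indices but one, are positive and form a basis. Finally, divide the $i$th coordinate by $u(i)$ for every $i$.

The entries have $O(\log m)$ bits. The construction takes polynomial time, and time $q^2(\log q)^{O(1)}$ for fixed $k$. All the assertions now follow from the quoted results on dominating sets. □

## 3. Lattice Order without a Prescribed Unit

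A vertex of a $d$-dimensional polytope is *simple* if it lies on exactly $d$ facets. Chandrasekaran, Kabadi and Murty [6] and Dyer [10] proved that it is NP-complete to decide whether a polytope given by inequalities has a vertex that is *not* simple. Lattice-subspaces lead to the different question of whether some vertex *is* simple.

Let $Q=\{z\in\mathbb R^d:\ h_i(z)\ge0,\ i=1,\dots,m\}$ be bounded with nonempty interior, where $d\ge1$ and the $h_i$ are nonzero rational affine functions. Define $W(Q)$ as the span of the vectors

$$h(z)=(h_1(z),\dots,h_m(z)),\qquad z\in\mathbb R^d.$$

The homogenized inequalities describe the cone over $Q$. Hence $W(Q)$ has dimension $n=d+1$, and its positive cone consists of the nonnegative multiples of the vectors $h(z)$ with $z\in Q$.

An interior point of $Q$ gives a strictly positive vector. Completing it to a basis, and adding large multiples of it to the other basis vectors, produces an input $X$ for $W(Q)$ in polynomial time.

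A set $J$ is nodal for $W(Q)$ exactly when, for every $j\in J$, there is a point of $Q$ at which $h_j>0$ and $h_i=0$ for all $i\in J\setminus\{j\}$. We call such a point a *witness* for $j$. We identify indices with their functions when convenient.

**Lemma 3.1.** *The polytope $Q$ has a simple vertex if and only if $W(Q)$ has a nodal set of size $d$ whose functions have a common zero in $Q$.*

*Proof.* ($\Rightarrow$) Choose one inequality for each facet through the vertex. Interior points of the $d$ edges at that vertex serve as witnesses.

($\Leftarrow$) Let $z$ be the common zero and $z_j$, $j\in J$, the witnesses. Up to positive factors, the vectors $z_j-z$ form the basis dual to the linear parts of the $h_j$. So the inequalities $h_j\ge0$, $j\in J$, define a simplicial cone with apex $z$, generated by these vectors. The polytope $Q$ lies in this cone and contains $z$ and all the $z_j$. It therefore coincides with the cone near $z$, and $z$ is a simple vertex. □

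Our first reduction uses the following form of the PCP theorem, due to Feige [11, Section 2.1]. Consider formulas in which each clause contains exactly three distinct variables and each variable occurs in exactly five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\gamma$ of the clauses. We encode each clause by a wedge, a construction going back to Klee and Walkup [13].

**Theorem 3.2.** *There is a constant $c>0$ such that it is NP-hard to distinguish $\operatorname{def}(W)\le1$ from $\operatorname{def}(W)\ge cn$. In particular, deciding whether $\operatorname{def}(W)\le k$ is NP-complete for every fixed $k\ge1$.*

*Proof.* Take a formula as above, with $v$ variables and $s=5v/3$ clauses. Identify its literals with the affine functions $\xi_a$ and $1-\xi_a$, $a=1,\dots,v$. Introduce a variable $\zeta_C$ for each clause $C$, and put $d=v+s$. Define $Q\subseteq\mathbb R^d$ by requiring all literals to be nonnegative and imposing, for each clause,

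$$\zeta_C\ge0,\qquad\sum_{\ell\in C}\ell(\xi)-\zeta_C\ge0.\tag{3.1}$$

This polytope is bounded and has nonempty interior. Let $W=W(Q)$.

If $\xi$ is a satisfying assignment, then $(\xi,0)$ is a vertex at which exactly $d$ inequalities are tight. Lemma 3.1 gives $\operatorname{def}(W)\le1$.

Now suppose that every assignment falsifies at least $\gamma s$ clauses. Let $J$ be a nonempty nodal set. Remove one element to obtain a nodal set $J_0$, and let $z$ be a witness for the removed element. All functions in $J_0$ vanish at $z$.

Let $\rho$ be the number of variables $\xi_a$ that lie strictly between $0$ and $1$ at $z$. Let $A$ be the set of the $v-\rho$ literals vanishing at $z$, and let $\mathcal C$ be the set of clauses contained in $A$. A clause that is outside $\mathcal C$ and has no fractional variable contains a literal equal to $1$ at $z$. Rounding the fractional variables therefore shows that

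$$|\mathcal C|+5\rho\ge\gamma s.\tag{3.2}$$

Split $\mathcal C$ into $\mathcal C_0,\mathcal C_1,\mathcal C_2$ according to how many of the two functions (3.1) belong to $J_0$. Put $A'=A\setminus J_0$. All literals in $J_0$ lie in $A$, and a clause outside $\mathcal C$ contributes at most one function to $J_0$. Hence

$$d-|J_0|\ge\rho+|A'|+|\mathcal C_0|-|\mathcal C_2|.\tag{3.3}$$

On $Q$, the two functions (3.1) both vanish exactly when all three literals of $C$ vanish. This has two consequences.

(a) If $C\in\mathcal C_2$, then $C\subseteq A'$. Indeed, a literal of $C$ belonging to $J_0$ could have no witness.

(b) Each $C\in\mathcal C_1\cup\mathcal C_2$ contains a literal $\ell_C\in A'$ that belongs to no clause of $\mathcal C_2\setminus\{C\}$. To see this, take a witness for one of the functions (3.1) of $C$ that lies in $J_0$, and choose a literal of $C$ that is positive there.

By (b), the literals $\ell_C$, $C\in\mathcal C_2$, are distinct. Remove them from $A'$ to obtain a set $A''$ of size $|A'|-|\mathcal C_2|$. Each $C\in\mathcal C_1$ contains $\ell_C\in A''$. For $C\in\mathcal C_2$, the two literals of $C$ other than $\ell_C$ lie in $A''$, by (a) and (b). Since a literal occurs in at most five clauses,

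$$|\mathcal C_1|+|\mathcal C_2|\le5|A''|.$$

Now (3.3) and (3.2) give

$$n-|J|=d-|J_0|\ge\rho+|A''|+|\mathcal C_0|\ge\rho+\frac{|\mathcal C|}5\ge\frac{\gamma s}5.$$

As $n=8s/5+1\le2s$, we conclude that $\operatorname{def}(W)\ge\gamma n/10$.

For fixed $k\ge1$, this bound exceeds $k$ for all sufficiently large formulas. Membership in NP was noted in Section 2. □

Testing all $\binom m{n-1}$ sets of indices decides whether $\operatorname{def}(W)\le1$ in time $N^{O(n)}$. This is the analogue of the search in [1]. To show that it is essentially optimal, we need hard instances of small dimension.

**Lemma 3.3.** *Given a graph with $q\ge3$ vertices and an integer $2\le\kappa\le q$, one can construct in time $q^{O(1)}$ inequalities for a full-dimensional polytope $P\subseteq\mathbb R^{2\kappa+3}$ that has a simple vertex if and only if the graph has a clique of size $\kappa$.*

*Proof.* Number the vertices of the graph $1,\dots,q$. Let $\Pi$ be the polygon with vertices $(a,a^2)$, $a=1,\dots,q$. The product $P_0=\Pi^\kappa$ has coordinates $\xi=(s_1,t_1,\dots,s_\kappa,t_\kappa)$. Its vertices are all simple and correspond to tuples $(a_1,\dots,a_\kappa)$. At such a vertex, the affine function

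$$\ell_{i,a}(\xi)=t_i-2as_i+a^2$$

equals $(a_i-a)^2$.

Let $\Phi$ consist of the constant $1$ and all functions $\ell_{i,a}+\ell_{i',a'}$, where $i<i'$ and $a,a'$ are equal or nonadjacent. Put $\varphi=\min_{\psi\in\Phi}\psi$. This function is continuous, piecewise affine, nonnegative on $P_0$ and positive in its interior. It is positive at a vertex of $P_0$ exactly when the corresponding tuple is a clique of size $\kappa$.

Next, take the convex hull of $\pm e_1,\pm e_2,\pm e_3$ and $(\frac12,\frac12,\frac12)$ in $\mathbb R^3$. Translate it so that the last point becomes the origin, and call the result $R$. It is an octahedron with a pyramid erected on one facet. The origin lies on three facets, and each of the other six vertices lies on four or five. Write $R=\{\zeta:M\zeta\le b\}$ with one row for each facet, so that $b\ge0$. Define

$$\begin{aligned}P&=\{(\xi,\zeta):\ \xi\in P_0,\ M\zeta\le\psi(\xi)\,b\ \text{ for all }\psi\in\Phi\}\\&=\{(\xi,\zeta):\ \xi\in P_0,\ \zeta\in\varphi(\xi)R\}.\end{aligned}$$

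This is a full-dimensional polytope given by $O(\kappa^2q^2)$ inequalities.

($\Leftarrow$) Let $\xi$ be a vertex of $P_0$ with $\varphi(\xi)>0$. Near $(\xi,0)$, the polytope $P$ coincides with $P_0\times R$. Thus $(\xi,0)$ is a simple vertex.

($\Rightarrow$) We first show that no point $(\xi,\varphi(\xi)w)$, with $\xi\in P_0$ and $w$ a nonzero vertex of $R$, is a simple vertex of $P$.

Let $\xi'$ be an interior point of $P_0$ near which $\varphi$ agrees with a single $\psi\in\Phi$. Near $(\xi',\varphi(\xi')w)$, the polytope $P$ consists of the points $(\eta,\zeta)$ satisfying

$$M_\nu\big(\zeta-\psi(\eta)w\big)\le0,$$

where $\nu$ runs over the facets of $R$ through $w$. The affine map $(\eta,\zeta)\mapsto\zeta-\psi(\eta)w$ is onto $\mathbb R^3$. So at least four facets of $P$, with linearly dependent normals, pass through $(\xi',\varphi(\xi')w)$.

Such points $\xi'$ are dense in $P_0$, so the points $(\xi',\varphi(\xi')w)$ come arbitrarily close to $(\xi,\varphi(\xi)w)$. But the facets meeting a small neighborhood of a simple vertex have linearly independent normals. This proves the assertion.

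Now let $(\xi,\zeta)$ be a simple vertex of $P$. Then $\zeta$ is a vertex of $\varphi(\xi)R$. If $\zeta\ne0$ or $\varphi(\xi)=0$, the point has the form just excluded. So $\zeta=0$ and $\varphi(\xi)>0$. Since $P_0\times\{0\}\subseteq P$, the point $\xi$ is a vertex of $P_0$, and it represents a clique. □

**Theorem 3.4.** *Under ETH, no algorithm decides whether $\operatorname{def}(W)\le1$ in time $f(n)N^{o(n)}$.*

*Proof.* Let $P$ be as in Lemma 3.3. Put $Q=P\times[0,1]\times[0,1]$, described by the inequalities of its three factors. Its dimension is $d=2\kappa+5$, and it has a simple vertex if and only if $P$ does. In that case $\operatorname{def}(W(Q))\le1$ by Lemma 3.1.

Conversely, suppose that $W(Q)$ has a nodal set $J$ of size $d$. Its functions are linearly independent, while the affine functions on any one factor form a space of dimension at most $d-1$. Hence the part of $J$ belonging to each factor is a proper subset of $J$. A witness for an element outside that part shows that the part has a common zero in its own factor. Combining the three zeros gives a common zero of $J$ in $Q$. By Lemma 3.1, $Q$ has a simple vertex.

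Thus $\operatorname{def}(W(Q))\le1$ if and only if the graph has a clique of size $\kappa$. Here $n=2\kappa+6$ and $N=q^{O(1)}$. An algorithm with running time $f(n)N^{o(n)}$ would therefore solve the clique problem in time $f'(\kappa)q^{o(\kappa)}$ for a computable $f'$. By the theorem of Chen, Huang, Kanj and Xia [7], this contradicts ETH. □
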